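# BEST ARM IDENTIFICATION WITH CORRELATED SAMPLING: A CORRECTED BOUND WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlating the observations of different arms can lower the cost of fixed-confidence best arm identification (BAI). The paper *Best Arm Identification with Correlated Sampling* states that the optimal cost is $\mathcal T^*\log(1/\delta)$ for an explicit constant $\mathcal T^*$. That theorem cannot be proved as stated: its lower bound is false whenever two suboptimal arms have different means. We find the correct constant $\mathcal T^\circ\le\mathcal T^*$ and determine exactly when the two agree. We prove the corrected lower bound using Hölder's inequality and a union bound over pull counts. A second union bound shows that a two-stage algorithm attains it, almost surely and in expectation.

## 1 INTRODUCTION

In fixed-confidence BAI, an agent must find the arm with the largest mean, with error probability at most $\delta$, from as few samples as possible. For independent arms, Garivier & Kaufmann (2016) showed that the optimal cost is asymptotic to $\mathcal H^*\log(1/\delta)$. The source paper [S] lets the $l$-th samples of different arms be correlated. Its main result, Theorem 1, is a lower bound with a smaller constant $\mathcal T^*$. Its Theorem 3 states that an algorithm called CORSA attains this bound.

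The constant $\mathcal T^*$ compares two arms using only their own samples. Under correlation, a third arm also reveals some of the shared noise. What is the sample complexity when this information is counted?

Our contributions are as follows.

- We prove the lower bound with the correct constant $\mathcal T^\circ$ (Theorem 1). The proof needs no transportation lemma, KKT conditions, martingales or minimax theorem.
- We show that the asymptotic lower bound of [S] holds exactly when all suboptimal means coincide and the number of arms is at most an explicit threshold (Theorem 2). We prove its finite-$\delta$ bound, for $\delta\le1/2$, as stated for two arms and up to a sharp factor $1+\rho$ in general (Proposition 1).
- We attain $\mathcal T^\circ$, and hence all the guarantees claimed for CORSA, with a different algorithm (Theorem 3). The change is necessary, because CORSA does not have those guarantees (Proposition 2).

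The complete proof of the corrected result consists of Appendices A.1, A.2 and A.6. The remaining appendices establish which of the original statements can be kept. We draw on three lines of earlier work.

**Best Arm Identification.** Degenne & Koolen (2019) obtain lower bounds by controlling the lower tail of the stopping time, as we do, although they use a minimax mixture of alternatives. Fixing a design after a small pilot sample goes back to Kiefer & Sacks (1963). Jin et al. (2023) and Tuynman & Degenne (2025) use this idea for independent arms.

**Strong Converses.** Splitting an event into polynomially many classes is the idea behind the method of types (Csiszár, 1998). Changing measure by a Hölder-type inequality is a standard route to strong converses (Arimoto, 1973). We apply these two devices to pull counts.

**Correlated Sampling.** The closest work is [S], from which we take the problem. Görder & Kolonko (2014) study the same sampling scheme in a Bayesian setting and give recursions for the estimator used below and its covariance. The estimator itself is classical (Anderson, 1957). Saad et al. (2023) treat unknown covariances in a different model, where arms are queried simultaneously.

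## 2 PROBLEM FORMULATION AND SAMPLE COMPLEXITY

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_a=\mu_1-\mu_a$. The agent does not know this order. As in the proofs of [S], the replications are independent Gaussian vectors
$$Y^{(l)}\sim\mathcal N(\mu,\Sigma),\qquad \Sigma=\sigma^2\big((1-\rho)I+\rho\mathbf 1\mathbf 1^\top\big),$$
where $\sigma>0$ and $\rho\in(0,1)$ are known. We view them as the rows of a table drawn in advance.

**Learning Problem.** The $l$-th pull of arm $a$ reveals $Y_a^{(l)}$. An algorithm, possibly randomized, has pull counts $N(t)$ at time $t$, stops at time $\tau$, and recommends $\hat a_\tau$. It is *valid* if, on every instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$. We write $L=\log(1/\delta)$ and $|w|=\sum_a w_a$, and let $\Omega$ be the set of positive probability vectors.

**The Stated Sample Complexity.** For $w\in(0,\infty)^K$, put $x_a=1/w_a$ and
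$$U_{ab}(w)=\sigma^2(1-\rho)\big(x_a+x_b+\rho|x_a-x_b|\big).$$
The two cases in equation (5) of [S] combine into
$$\mathcal T^*(\mu,w)=\max_{a\ne1}\frac{2U_{1a}(w)}{\Delta_a^2},\qquad \mathcal T^*=\min_{\omega\in\Omega}\mathcal T^*(\mu,\omega).\tag{1}$$
For other mean vectors, the best arm plays the role of arm 1. Setting $\rho=0$ gives $\mathcal H^*$. Theorem 1 of [S] asserts that valid algorithms satisfy
$$\mathbb E[\tau]\ge\mathcal T^*\,\mathrm{kl}(\delta,1-\delta)\qquad\text{and}\qquad\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{L}\ge\mathcal T^*,\tag{2}$$
where $\mathrm{kl}(\delta,1-\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}=L-o(1)$.

## 3 CORRECTED SAMPLE COMPLEXITY

### 3.1 A LOWER BOUND THROUGH FIXED SAMPLE SIZES

Sort the reciprocal weights as $x_{(1)}\le\dots\le x_{(K)}$, and put $r_k=\rho/(1+(k-1)\rho)$. If arms $a,b$ have ranks $i<j$, define
$$V_{ab}(w)=V_{ba}(w)=\sigma^2(1-\rho)\Big(x_a+x_b+\sum_{k=i}^{j-1}r_k\,\big(x_{(k+1)}-x_{(k)}\big)\Big).\tag{3}$$
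Define $\mathcal T^\circ(\mu,w)$ and $\mathcal T^\circ$ by (1), with $V$ in place of $U$. Both minima are attained, since the objectives are continuous and diverge at the boundary of $\Omega$.

For a vector $n$ of positive integers, let $D_n=(Y_a^{(l)}:l\le n_a)$, and let $\hat\mu(n)$ be the maximum likelihood estimator of $\mu$ from $D_n$.

**Lemma 1.** *Let $J(n)$ be the Fisher information matrix of $D_n$. Then $\hat\mu(n)\sim\mathcal N(\mu,J(n)^{-1})$, and the KL divergence between the laws of $D_n$ under $\mu$ and $\lambda$ is $\frac12(\mu-\lambda)^\top J(n)(\mu-\lambda)$. Moreover,*
$$(e_a-e_b)^\top J(n)^{-1}(e_a-e_b)=V_{ab}(n).$$
*The function $V_{ab}$ is continuous, homogeneous of degree $-1$, and non-increasing in each coordinate.*

**Theorem 1.** *For every $\delta\in(0,1)$, every valid algorithm, and every $t\ge0$ with $t+K\le\mathcal T^\circ L$,*
$$\mathbb P(\tau\le t)\le\delta+(t+1)^K\exp\Big(-\Big(\sqrt L-\sqrt{(t+K)/\mathcal T^\circ}\Big)^2\Big).\tag{4}$$
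*Consequently,*
$$\mathbb E[\tau]\ge\mathcal T^\circ L-O\big(\sqrt{L\log L}\big),\qquad\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{L}\ge\mathcal T^\circ .$$

**Technical Novelty.** The event that an algorithm stops with prescribed counts depends on a fixed, finite part of the table. It is therefore a fixed-sample Gaussian test. We may choose a separate alternative for each count vector, and we never average over allocations. The price is the factor $(t+1)^K$, which does not affect the leading constant.

**Comparison to Existing Result.** Replacing every $r_k$ in (3) by $r_1=\rho$ gives $U_{ab}$. Hence
$$\mathcal T^\circ\le\mathcal T^*\le(1-\rho^2)\mathcal H^*<\mathcal H^*.\tag{5}$$
Correlation therefore does give a strict improvement, as [S] claims. The discrepancy arises in equation (29) of [S], which replaces the divergence of all the observations by that of arms $1$ and $a$. Discarding observations can strictly reduce the divergence, even after minimizing over alternatives. A lower bound on $\tau$ needs the opposite inequality.

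**Theorem 2.** *We have $\mathcal T^\circ=\mathcal T^*$ if and only if*
$$\mu_2=\dots=\mu_K\qquad\text{and}\qquad K\le\max\big\{1+(1+1/\rho)^2,\ 4(1+\rho)\big\}.\tag{6}$$

When (6) holds, Theorem 1 proves the asymptotic assertion in (2). On every other instance, Theorem 3 below refutes both assertions.

### 3.2 OPTIMAL SAMPLING RATIO

The counterexamples use the following solution of (1) for three arms.

**Lemma 2.** *Let $K=3$ and $\gamma=(1+\rho)/(2\Delta_3^2/\Delta_2^2-1+\rho)\in(0,1]$. If $(1-\rho)\gamma^2\le2\rho$, then the unique minimizer in (1) is $\omega^*=(1,1,\gamma)/(2+\gamma)$. The two terms of the maximum are equal there, and*
$$\mathcal T^*=4\sigma^2(1-\rho)(2+\gamma)/\Delta_2^2 .$$

### 3.3 TWO-ARMED CASE

For two arms, a reduction to independent sampling recovers all of (2). The same reduction gives a bound for every $K$.

**Proposition 1.** *For $\delta\le1/2$, every valid algorithm satisfies*
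$$\mathbb E[\tau]\ge(1-\rho)\mathcal H^*\,\mathrm{kl}(\delta,1-\delta)\ge\frac{\mathcal T^*}{1+\rho}\,\mathrm{kl}(\delta,1-\delta).$$
*If $K=2$, then $(1-\rho)\mathcal H^*=\mathcal T^*$. No denominator smaller than $1+\rho$ works for all $K$ and $\mu$.*

The restriction on $\delta$ is needed. For two arms and $\delta>1/2$, tossing a coin is valid and uses no samples.

## 4 OPTIMAL ALGORITHM

### 4.1 A TWO-STAGE FRAMEWORK

**Sampling Rule.** Put $M=K\lceil\sqrt L\rceil$ and $\Omega_M=\{\omega\in\Omega:M\omega\in\mathbb Z^K\}$. A pilot sample selects one ratio from this finite grid, and all later batches use that ratio. The analysis thus needs no tracking lemma, and no uniqueness or continuity of the optimal ratio.

**Stopping and Decision Rule.** Let $h(t)=(K+3)\log t$. Arm $b$ *passes at counts $n$* if
$$\hat\mu_b(n)-\hat\mu_a(n)>\sqrt{2V_{ab}(n)\big(L+h(|n|)\big)}\qquad\text{for all }a\ne b.\tag{7}$$

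---

**Algorithm 1**

1. Pull every arm $M/K$ times, and let $\tilde\mu$ be the resulting estimate.
2. Choose $\tilde\omega\in\arg\min_{\omega\in\Omega_M}\mathcal T^\circ(\tilde\mu,\omega)$.
3. Pull every arm $a$ a further $M\tilde\omega_a$ times. If an arm passes at the current counts, output it. Otherwise repeat this step.

---

**Theorem 3.** *Algorithm 1 is valid. When it is run on the same table for all $\delta$,*
$$\mathbb P\Big(\limsup_{\delta\to0}\frac{\tau}{L}\le\mathcal T^\circ\Big)=1,\qquad\lim_{\delta\to0}\frac{\mathbb E[\tau]}{L}=\mathcal T^\circ .$$

### 4.2 TWO STATEMENTS THAT CANNOT BE RETAINED

CORSA uses the ordinary sample means $\bar Y(t)$. After a fixed initialization, it pulls a least-sampled arm if some count is at most $\sqrt t-K/2$. Otherwise it pulls an arm maximizing $t\omega_a^*(\bar Y(t))-N_a(t)$, where $\omega^*$ is the minimizer in (1). It outputs the empirical best arm once
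$$Z(t):=1/\mathcal T^*(\bar Y(t),N(t))\ge\beta_0(\delta)+2\log t .$$
Here $\beta_0$ absorbs the unspecified constant in equation (19) of [S]. When counts are unequal, $U_{ab}$ understates the variance of $\bar Y_a-\bar Y_b$, and no choice of $\beta_0$ gives both validity and the claimed cost.

**Proposition 2.** *Let $K=3$. If CORSA is valid for all small $\delta$, then on every instance $\liminf_{\delta\to0}\tau/L\ge\mathcal T^*/(1-\rho^2)$ almost surely.*

One might also hope to keep the first inequality in (2) with $\mathcal T^\circ$ in place of $\mathcal T^*$. This fails too, so Theorem 1 needs a lower-order correction.

**Proposition 3.** *Let $K=3$, $\rho=1/4$ and $\mu_2=\mu_3$, so that $\mathcal T^\circ=\mathcal T^*$. There is $c>0$ such that, for every small $\delta$, some valid algorithm has $\mathbb E_\mu[\tau]\le\mathcal T^\circ L-c\sqrt L$.*

## 5 NUMERICAL EXAMPLE

The failure of (2) can be checked by hand. Take $\mu=(2,1,0)$, $\sigma=1$ and $\rho=1/2$. Lemma 2 gives $\gamma=1/5$ and $\mathcal T^*=22/5$.

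At $\omega=(11,11,2)/24$, formula (3) with $r_2=1/3$ gives
$$2V_{12}=\frac{48}{11},\qquad 2V_{13}=\frac{24}{11}+12+\frac13\Big(12-\frac{24}{11}\Big)=4\cdot\frac{48}{11}.$$
The valid Algorithm 1 therefore satisfies
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{L}=\mathcal T^\circ\le\frac{48}{11}<\frac{22}{5}=\mathcal T^* .$$
The main experiment in [S] uses $\mu=(2,1.8,1.8)$. That instance satisfies (6), so the two constants agree there.

## 6 CONCLUSION

The optimal sample complexity under correlated sampling is asymptotic to $\mathcal T^\circ\log(1/\delta)$. Both directions follow from fixed-sample Gaussian estimates and a count of the possible allocations. Two questions remain open here. We do not determine which instances with $K\ge3$ satisfying (6) obey the finite-$\delta$ inequality in (2). We also give no efficient replacement for the grid search, whose cost grows exponentially with $K$.

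## REFERENCES

[S] *Best Arm Identification with Correlated Sampling.* Manuscript, authors not named.

T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.*, 1957.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

I. Csiszár. The method of types. *IEEE Trans. Inf. Theory*, 1998.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

B. Görder and M. Kolonko. Ranking and selection: a new sequential Bayesian procedure for use with common random numbers. arXiv:1410.6782, 2014.

T. Jin, Y. Yang, J. Tang, X. Xiao and P. Xu. Optimal batched best arm identification. arXiv:2310.14129, 2023.

J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*, 1963.

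E. M. Saad, G. Blanchard and N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.

A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

## A APPENDIX

Throughout, $C$ and $c$ denote positive deterministic constants that do not depend on $\delta$ and may change from line to line.

### A.1 PROOF OF LEMMA 1

For a set $S$ of arms, let $P_S$ be $(\Sigma_{SS})^{-1}$ padded with zeros, and put
$$J(w)=\int_0^\infty P_{\{a:\,w_a>s\}}\,ds .$$
For integer $n$, this is the sum of the information matrices of the rows of $D_n$. The data form a Gaussian linear model, so $\hat\mu(n)=J(n)^{-1}\sum_lP_{\{a:\,n_a\ge l\}}Y^{(l)}$, with the stated law and divergence. Since $d^\top P_Sd=\min\{y^\top\Sigma^{-1}y:y_S=d_S\}$ increases with $S$, the matrix $J(w)$ increases with $w$.

Relabel the arms so that $x_1\le\dots\le x_K$, and set $x_0=0$. Write $\Sigma=BB^\top$ with $B$ lower triangular. Then $P_{\{1,\dots,k\}}=B^{-\top}\mathrm{diag}(1,\dots,1,0,\dots,0)B^{-1}$, with $k$ ones, so $J(w)^{-1}=B\,\mathrm{diag}(x)B^\top$. For $v=e_i-e_j$ with $i<j$, summation by parts gives
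$$v^\top J(w)^{-1}v=\sum_{k=0}^{K-1}R_k\,(x_{k+1}-x_k),\qquad R_k=\sum_{m>k}(B^\top v)_m^2=\mathrm{Var}(Y_i-Y_j\mid Y_1,\dots,Y_k).$$
For $k<i$, the difference is independent of the conditioning variables, so $R_k=2\sigma^2(1-\rho)$. For $k\ge j$, we have $R_k=0$. For $i\le k<j$,
$$R_k=\mathrm{Var}(Y_j\mid Y_1,\dots,Y_k)=\sigma^2\Big(1-\frac{k\rho^2}{1+(k-1)\rho}\Big)=\sigma^2(1-\rho)(1+r_k).$$
Summing gives (3). Continuity, homogeneity and monotonicity follow from the corresponding properties of $J$. $\square$

### A.2 PROOF OF THEOREM 1

Let $P$ and $Q$ be Gaussian laws with the same covariance and with divergence $\kappa\in(0,L]$. Then $\mathbb E_Q[(dP/dQ)^p]=e^{p(p-1)\kappa}$. If $Q(E)\le\delta$, Hölder's inequality with $p=\sqrt{L/\kappa}$ gives
$$P(E)\le\delta^{1-1/p}e^{(p-1)\kappa}=e^{-(\sqrt L-\sqrt\kappa)^2}.\tag{8}$$
This remains true if $E$ also depends on independent randomness with the same law under $P$ and $Q$.

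Fix $k\in\mathbb Z_{\ge0}^K$ with $|k|\le t$, and put $n=k+\mathbf 1$. The event $E_k=\{N(\tau)=k,\ \hat a_\tau=1\}$ depends only on $D_n$ and the algorithm's private randomness. Indeed, we can decide it by running the algorithm and aborting if it requests an entry outside $D_n$.

By homogeneity, $\mathcal T^\circ(\mu,n)\ge\mathcal T^\circ/|n|$. Hence some $a\ne1$ has
$$\kappa:=\frac{\Delta_a^2}{2V_{1a}(n)}\le\frac{t+K}{\mathcal T^\circ}\le L.$$
Set
$$\lambda=\mu-\frac{\Delta_a}{V_{1a}(n)}J(n)^{-1}(e_1-e_a).$$
By Lemma 1, $\lambda_1=\lambda_a$, and the two laws of $D_n$ have divergence $\kappa$. The vector $\lambda$ is a limit of instances whose unique best arm is not 1. Validity and continuity of the law of $D_n$ in total variation give $\mathbb P_\lambda(E_k)\le\delta$.

Now apply (8), sum over the at most $(t+1)^K$ vectors $k$, and add $\mathbb P_\mu(\hat a_\tau\ne1)\le\delta$. This proves (4).

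For large $L$, choose $t$ with $\sqrt{(t+K)/\mathcal T^\circ}=\sqrt L-\sqrt{(K+1)\log L}$. The right side of (4) is then $O(1/L)$, so
$$\mathbb E[\tau]\ge t\,(1-O(1/L))=\mathcal T^\circ L-O\big(\sqrt{L\log L}\big).\qquad\square$$

### A.3 PROOF OF THEOREM 2

For $K=2$ we have $U=V$ and (6) holds, so assume $K\ge3$.

Both $U_{ab}$ and $V_{ab}$ have the form $\sigma^2(1-\rho)(x_a+x_b+|G(x_a)-G(x_b)|)$, where $G$ is $\rho$-Lipschitz and is unchanged by permuting the weights. For fixed $G$, this expression is symmetric and increasing in $x_a$ and $x_b$. Swapping the weights of arm 1 and a heaviest arm therefore increases neither objective. We may thus assume that arm 1 is heaviest.

*Equality forces equal gaps.* Suppose $\mathcal T^\circ=\mathcal T^*=T$, and let $\omega$ minimize (1). Suppose that $2V_{1a}(\omega)<T\Delta_a^2$ for some $a$. Decrease $\omega_a$ slightly and scale up all other weights by a common factor. The strict inequality persists, while for every $b\notin\{1,a\}$ the upper bound $U_{1b}$ on $V_{1b}$ strictly decreases. This gives $\mathcal T^\circ<T$, a contradiction.

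Hence $V_{1a}(\omega)=U_{1a}(\omega)=T\Delta_a^2/2$ for every $a\ne1$. Apply this to a lightest suboptimal arm. Since $r_k<\rho$ for $k\ge2$, formula (3) forces $\omega_2=\dots=\omega_K$. All the $U_{1a}(\omega)$ are then equal, and so are the gaps.

*Equal gaps.* By symmetry, we may restrict to $\omega_1\ge\dots\ge\omega_K$. Both maxima are attained at arm $K$. Up to a common factor, the objectives for $\mathcal T^*$ and $\mathcal T^\circ$ are respectively
$$g(\omega)=\frac{1-\rho}{\omega_1}+\frac{1+\rho}{\omega_K},\qquad f(\omega)=\sum_{j=1}^K\frac{c_j}{\omega_j}.$$
Here $c_j>0$, $c_1+\dots+c_k=1-r_k$ for $k<K$, and $c_1+\dots+c_K=2$.

Averaging $\omega_2,\dots,\omega_K$ does not increase $g$. So $g$ has a minimizer $\bar\omega$ on the segment $\omega_2=\dots=\omega_K$, where $f=g$. Thus $\mathcal T^\circ=\mathcal T^*$ exactly when $\bar\omega$ minimizes the convex function $f$.

The vertices of the ordered simplex are the uniform vectors on $\{1,\dots,k\}$. The first-order optimality condition is therefore
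$$\sum_{j\le k}c_j/\bar\omega_j^2\le k\,f(\bar\omega),\qquad k=1,\dots,K.\tag{9}$$
It holds for $k=1$ and $k=K$, because $\bar\omega$ is optimal on the segment joining those two vertices. For $2\le k<K$ there are two cases.

- If $K>2/(1-\rho)$, then $\bar\omega_1>\bar\omega_2$ and $\frac{1-\rho}{\bar\omega_1^2}=\frac{1+\rho}{(K-1)\bar\omega_2^2}=f(\bar\omega)$. Since $\rho-r_k=(k-1)\rho r_k$, condition (9) becomes $(K-1)\rho r_k\le1+\rho$. It is strongest at $k=2$, where it reads $K\le1+(1+1/\rho)^2$.
- If $K\le2/(1-\rho)$, then $\bar\omega$ is uniform and (9) becomes $K\le2k/(1-r_k)$. The right side is $4(1+\rho)<8$ for $k=2$, is $6(1+2\rho)/(1+\rho)\ge4(1+\rho)$ for $k=3$, and exceeds $8$ for $k\ge4$. The condition is thus $K\le4(1+\rho)$.

Finally, $2/(1-\rho)\le4(1+\rho)\le1+(1+1/\rho)^2$ when $\rho^2\le1/2$, and both inequalities reverse when $\rho^2\ge1/2$. The two cases therefore combine into (6). $\square$

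### A.4 PROOF OF LEMMA 2

Put $u_a=x_1+x_a+\rho|x_1-x_a|$ and $p=\frac{(1-\rho)\gamma^2}{2(1+\rho)}$. The hypothesis says that $p\le\rho(1-p)$. For $\omega\in\Omega$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}(2+\gamma)^2&\le x_1+x_2+\gamma^2x_3\\&=\big[(1-p)(x_1+x_2)+p(x_2-x_1)\big]+\big[2px_1+\gamma^2x_3\big]\\&\le(1-p)u_2+\frac{\gamma^2}{1+\rho}u_3 .\end{aligned}$$
At $\omega^*$ both inequalities are equalities, and $u_2/\Delta_2^2=u_3/\Delta_3^2=2(2+\gamma)/\Delta_2^2$. At any other point the first inequality is strict, so $u_2$ or $u_3$ exceeds its value at $\omega^*$. $\square$

### A.5 PROOF OF PROPOSITION 1

We use the Gaussian case of Theorem 1 of Garivier & Kaufmann (2016). For independent arms of variance $s^2$ and $\delta\le1/2$, every valid algorithm satisfies
$$\mathbb E[\tau]\ge\mathrm{kl}(\delta,1-\delta)\,\min_{\omega\in\Omega}\max_{a\ne1}\frac{2s^2(1/\omega_1+1/\omega_a)}{\Delta_a^2}.$$
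Private randomization is allowed, since it cancels from likelihood ratios.

Take $s^2=(1-\rho)\sigma^2$. An agent facing these independent arms can draw independent variables $\zeta_l\sim\mathcal N(0,\rho\sigma^2)$ and add $\zeta_l$ to the $l$-th sample of every arm. This reproduces the correlated model, so the bound applies to every algorithm valid in that model. This is the first inequality, and (5) gives the second. For $K=2$, the uniform ratio minimizes both $x_1+x_2$ and $|x_1-x_2|$, so $\mathcal T^*=(1-\rho)\mathcal H^*$.

For sharpness, let all gaps equal $\Delta$. Every $\omega\in\Omega$ has some $a\ne1$ with $x_a\ge K-1$, so $\mathcal T^*\ge2\sigma^2(1-\rho^2)(K-1)/\Delta^2$. Give weight $j$ to the first $j$ arms and weight $1$ to the rest, then normalize. Since $r_j\le1/j$, formula (3) gives
$$\mathcal T^\circ\le2\sigma^2(1-\rho)(1+2/j)(K+j^2)/\Delta^2 .$$
Let $K\to\infty$ and then $j\to\infty$. The resulting upper bound on $\mathcal T^\circ/\mathcal T^*$ tends to $1/(1+\rho)$, and Theorem 3 shows that $\mathcal T^\circ$ is attained. $\square$

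### A.6 PROOF OF THEOREM 3

Let $W$ be the smallest $z\in[0,\infty]$ such that, for all positive integer vectors $n$ and all $a\ne b$,
$$\hat\mu_b(n)-\hat\mu_a(n)-(\mu_b-\mu_a)\le\sqrt{2V_{ab}(n)\big(z+h(|n|)\big)}.$$
This variable depends on the table but not on $\delta$. At most $t^{K-1}$ vectors have $|n|=t$. Lemma 1 and the Gaussian tail bound therefore give, for $z\ge0$,
$$\mathbb P(W>z)\le\sum_{t\ge K}K^2t^{K-1}e^{-z-h(t)}\le e^{-z}\sum_{t\ge2}t^{-2}\le e^{-z}.$$

*Correctness.* If a suboptimal arm passes at any counts, its comparison with arm 1 forces $W>L$. This has probability at most $\delta$.

*The pilot.* Put $A=\mathcal T^\circ(\mu,\tilde\omega)$, $A_0=\mathcal T^\circ(\mu,\mathbf 1/K)$ and $\eta=\sqrt{A_0(W+h(M))/M}$. By the definition of $W$, the pilot estimates each gap with relative error at most $\eta$. If $\eta<1$, it follows that
$$A\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\min_{\omega\in\Omega_M}\mathcal T^\circ(\mu,\omega).$$
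As $\delta\to0$, we have $\eta\to0$ almost surely, and the grid minimum tends to $\mathcal T^\circ$ by continuity. Thus $A\to\mathcal T^\circ$ almost surely.

We also have $A\le C(1+W)$. If $\eta\le1/2$, the last display gives $A\le9A_0$. If $\eta>1/2$, then $M<4A_0(W+h(M))$, so $M\le C(1+W)$, while $\tilde\omega\ge\mathbf 1/M$ gives $A\le A_0M$.

*Stopping.* Suppose no arm passes after $s\ge1$ executions of step 3, and put $t=sM$. The counts satisfy $n\ge t\tilde\omega$ and $|n|\le2t$, so $2V_{1a}(n)\le A\Delta_a^2/t$. Arm 1 fails (7) against some arm $a$, whence
$$\Delta_a\le\Delta_a\sqrt{A/t}\,\Big(\sqrt{L+h(2t)}+\sqrt{W+h(2t)}\Big).$$
Thus $\sqrt t\le\sqrt{AL}+\sqrt{AW}+2\sqrt{A\,h(2t)}$. Since $h(2t)\le C\sqrt t$, the last term is at most $\epsilon\sqrt t+CA/\epsilon$ for every $\epsilon\in(0,1)$. The algorithm therefore stops almost surely, with
$$\tau\le2M+(1-\epsilon)^{-2}\big(\sqrt{AL}+\sqrt{AW}+CA/\epsilon\big)^2 .$$
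Divide by $L$, let $\delta\to0$, and then let $\epsilon\to0$. This proves the almost-sure bound. Taking $\epsilon=1/2$ gives, for $L\ge1$,
$$\tau/L\le C(1+W)^2 .\tag{10}$$
The right side is integrable, so the reverse Fatou lemma gives $\limsup\mathbb E[\tau]/L\le\mathcal T^\circ$. Theorem 1 supplies the matching lower limit. $\square$

### A.7 PROOF OF PROPOSITION 2

Rescale so that $\sigma=1$, and let the sampling rule run forever. Forced exploration ensures $N_a(t)\ge\sqrt t-C$, since three consecutive forced pulls raise the smallest count. Validity implies $\beta_0\to\infty$. Otherwise, along a sequence $\delta\to0$, the very first test would err with probability bounded away from zero.

*A shifted table.* Fix a small $\epsilon>0$ and let $\lambda=(0,-\epsilon,\epsilon)$, whose best arm is 3. Draw a table under $\lambda$ and subtract $\Sigma e_3=(\rho,\rho,1)$ from each of its first $k$ rows. The resulting law $Q_k$ has divergence $k/2$ from $\mathbb P_\lambda$.

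Use the same noise for every $k$, and fix a realization obeying the strong law of large numbers. By forced exploration, there is a time $t_0$ after initialization, independent of $k$, from which each arm's average noise has absolute value at most $\epsilon/8$. Take $k\ge4t_0/\epsilon$, and let $s$ be the last time at which $N_3(s)=k$. Then $k\le s=O(k^2)$.

We claim that $|N_1(t)-N_2(t)|\le t_0$ for $t_0\le t\le s$. This holds at $t_0$. Suppose it holds at $t$. The map $N\mapsto\min(1,k/N)$ is $1/k$-Lipschitz, so the empirical gaps $d_a=\bar Y_1-\bar Y_a$ satisfy
$$\epsilon/2\le d_2\le3\epsilon/2,\qquad 1-\rho\min(1,k/N_1)-2\epsilon\le d_3\le1.\tag{11}$$
Arm 1 is thus empirically best. Lemma 2 applies with $c\epsilon^2\le\gamma\le C\epsilon^2$, where the constants depend only on $\rho$. Arms 1 and 2 have equal targets, so neither branch of the sampling rule selects the more heavily sampled of the two. The claim follows by induction.

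Arm 3 is selected at time $s$. If this pull is forced, then $s\ge k^2$. Otherwise $s\omega_3^*\ge k$, because the deficits $s\omega_a^*-N_a(s)$ sum to zero. For large $k$, both cases give $s\ge k(2+\gamma)/\gamma$. By the claim,
$$N(s)\ge(k-t_0)\,(1/\gamma,\,1/\gamma,\,1).$$
Now (11) gives $d_3\ge1-C\epsilon$. By monotonicity of $U$ and Lemma 2, for large $k$,
$$Z(s)\ge\frac{(k-t_0)\,d_3^2}{2\big((1-\rho)^2\gamma+1-\rho^2\big)}\ge\frac{(1-C\epsilon)k}{2(1-\rho^2)}.\tag{12}$$

*The threshold must be large.* Suppose $\beta_0\le\theta L/(1-\rho^2)$ along a sequence $\delta\to0$, with $\theta\in(0,1)$. Choose $\theta'<1$ and $\epsilon$ with $(1-C\epsilon)\theta'>\theta$, and put $k=\lfloor2\theta'L\rfloor$.

By (12), for all small $\delta$ in this sequence, CORSA stops by time $s$ on the shifted table. It does not stop by time $t_0$, because that part of its trajectory does not depend on $k$ and $\beta_0\to\infty$. It therefore outputs arm 1. Hence $Q_k(\hat a_\tau=1)\to1$.

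However, $\mathbb P_\lambda(\hat a_\tau=1)\le\delta$, so (8) gives $Q_k(\hat a_\tau=1)\le e^{-(1-\sqrt{\theta'})^2L}\to0$. This contradiction shows that $\liminf\beta_0/L\ge1/(1-\rho^2)$.

*The resulting cost.* On any instance $\mu$, the divergence of $\beta_0$ implies $\tau\to\infty$ and $\bar Y(\tau)\to\mu$ almost surely. The stopping rule gives $\tau\ge\beta_0\min_{\omega\in\Omega}\mathcal T^*(\bar Y(\tau),\omega)$. The minimum tends to $\mathcal T^*$, because the relative errors of all the gaps tend to zero. $\square$

### A.8 PROOF OF PROPOSITION 3

Rescale so that $2\sigma^2(1-\rho)=1$, and let $\Delta$ be the common gap. Since $3>2/(1-\rho)$, Appendix A.3 gives a vector $w=\mathcal T^\circ\bar\omega$ with $w_1>w_2=w_3$, $|w|=\mathcal T^\circ$ and $2V_{1a}(w)=\Delta^2$.

For small $\xi=(\xi_2,\xi_3)$, define $w(\xi)$ by keeping $w_1$ fixed and solving $2V_{1a}(w(\xi))=(\Delta+\xi_a)^2$ for $a=2,3$. When $\xi_2\le\xi_3$, these equations read
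$$\tfrac34x_1+\tfrac54x_2=(\Delta+\xi_2)^2,\qquad\tfrac65(x_3-x_2)=(\Delta+\xi_3)^2-(\Delta+\xi_2)^2 .$$
The other case is symmetric. Thus $w(\xi)=w+O(\|\xi\|)$ and
$$|w(\xi)|=\mathcal T^\circ-2\Delta w_2^2\Big(\tfrac45(\xi_2+\xi_3)+\tfrac1{30}|\xi_2-\xi_3|\Big)+O(\|\xi\|^2).\tag{13}$$

For large $L$, consider the following algorithm, which is tuned to $\mu$.

1. Sample up to counts $n=\lceil(L-L^{3/4})w\rceil$, and put $\xi_a=\hat\mu_1(n)-\hat\mu_a(n)-\Delta$.
2. On the event $E=\{\|\xi\|\le L^{-1/2}\log L\}$, continue to $n'=\lceil(L+L^{2/5})w(\xi)\rceil\ge n$, and output arm 1 if it passes (7).
3. If there is no output yet, run Algorithm 1 from the first row of the table, reusing entries already seen.

Every output passes (7) at some counts. By Appendix A.6, this algorithm is valid on all instances.

Under $\mu$, fix a deterministic $n''\ge n$ with $|n''-n|\le CL^{3/4}$. By the orthogonality property of least squares, $\hat\mu(n'')-\hat\mu(n)$ is centered Gaussian with covariance
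$$J(n)^{-1}-J(n'')^{-1}=J(n)^{-1}\big(J(n'')-J(n)\big)J(n'')^{-1}=O(L^{-5/4}).$$
Also, $\sqrt L\,\xi$ is centered Gaussian, and its covariance has a positive definite limit. Take a union bound over the polynomially many vectors $n''$. With probability $1-O(L^{-2})$, the event $E$ holds and $\|\hat\mu(n')-\hat\mu(n)\|\le L^{-5/8}\log L$.

The threshold in (7) at $n'$ is at most
$$(\Delta+\xi_a)\sqrt{\frac{L+O(\log L)}{L+L^{2/5}}}\le\Delta+\xi_a-cL^{-3/5}.$$
Since $3/5<5/8$, arm 1 passes on the event just described. By (10) and the Cauchy–Schwarz inequality, step 3 contributes only $O(1)$ to $\mathbb E_\mu[\tau]$.

Finally, take the expectation of (13) on $E$. The linear term vanishes by symmetry, the remainder contributes $O(1/L)$, and $\mathbb E[|\xi_2-\xi_3|\mathbf 1_E]\ge cL^{-1/2}$. Therefore
$$\mathbb E_\mu[\tau]\le(L+L^{2/5})\big(\mathcal T^\circ-cL^{-1/2}\big)+O(1)\le\mathcal T^\circ L-\tfrac c2\sqrt L$$
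for all large $L$. $\square$
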